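# Sharp Stability–Accuracy Bounds for Noiseless $k$-Partite Ranking on Ontology Graphs

Claude

*Autonomous unpublished manuscript*

Ontology similarity can be computed from a score function learned by $k$-partite ranking. Generalization bounds for this method rest on uniform loss stability, which is usually deduced from uniform score stability. We determine, up to universal constants, the accuracy compatible with each notion. We consider $n$ vertices with unknown noiseless rates in $\{1,\dots,k\}$, where $3\le k\le n/2$, and $M$ independent sample points. The error is the bounded margin loss of a random pair, and the stability level is $\alpha\le1/4$ under replacements that preserve the rate. With $u=n/(\alpha M)$, the minimax expected error has order $\min\{1,ku,u^{1/2}\}$ for score-stable algorithms and $\min\{1,ku,u^{2/3}\}$ for loss-stable algorithms. Thus score stability costs nothing extra when there are few rates, and is polynomially more expensive when there are many. Both orders are attained by deterministic symmetric algorithms, with no claim of computational efficiency.

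## 1. Introduction and Motivations

An ontology arranges concepts in a graph, often a tree. One way to compare concepts is to learn a score $f:V\to\mathbb R$ on the vertices and to regard vertices with close scores as similar. Gao and Xu [1] obtain $f$ by $k$-partite ranking [2]. Each concept has one of $k$ rates, and a higher rate should receive a higher score.

Their analysis uses two notions of Agarwal and Niyogi [3, 4]. An algorithm is *score-stable* if replacing one sample point changes every score only slightly. It is *loss-stable* if the replacement changes the loss of every pair only slightly. In [1], kernel regularization is shown to be score-stable, score stability is shown to imply loss stability, and loss stability gives generalization by the method of [5].

The last step is now well understood. For pointwise losses, the improvements in [6, 7] have led to matching upper and lower bounds [8, 9], and pairwise losses are treated in [10]. These results control the gap between training error and expected error. They leave open how small the error of a stable ranking algorithm can be, and whether anything is lost by passing through score stability.

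**Example 1.** Suppose that $k$ frequent concepts have scores $1,\dots,k$, and that a rare concept belongs either at the top or at the bottom. If each observation moves scores by at most $\alpha$, then placing the rare concept takes about $k/\alpha$ observations of it. The margin loss, however, does not notice changes in a large score difference. A loss-stable algorithm may therefore compress the scores around the moving concept, carry it past many concepts at once, and expand the scores behind it. Compressing a fraction $b$ of the concepts spoils only about a fraction $b^2$ of the pairs.

The main contribution of this paper is to turn this observation into an algorithm and to prove that it is optimal, for noiseless rates and the bounded margin loss. For $3\le k\le n/2$ and $\alpha\le 1/4$, the sample size needed to reach a small expected error $\varepsilon$ has order

$$
\frac{n}{\alpha\varepsilon}\min\{k,\varepsilon^{-1}\}\quad\text{under score stability},\qquad
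\frac{n}{\alpha\varepsilon}\min\{k,\varepsilon^{-1/2}\}\quad\text{under loss stability}.
$$

The closest earlier result concerns binary classification. There the realizable sample complexity under uniform stability has order $d/(\alpha\varepsilon)$ for VC dimension $d$; see Dagan and Feldman [11], who build on Dwork and Feldman [12]. Our lower bound borrows their use of many rare points with unknown labels. The two additional factors above come from placing all rates on one line. Other trade-offs involving stability have been studied for statistical estimation [13] and for the optimization error in pairwise learning [14], and [15] stabilizes rankings by returning sets of them. To our knowledge, neither order above was previously known.

Our algorithms use the weights of the exponential mechanism [16, 17] and random exponential clocks of the kind used in [18, 19]. Randomness is removed by a sampling argument in the spirit of Newman [20]. The new ingredients are the moving compression of Lemma 7 and the matching obstruction of Lemma 8.

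Section 2 gives the setting and the results. Section 3 analyzes the stability of the compression. Lower bounds are proved in Section 4, and matching algorithms are constructed in Section 5.

## 2. Formal Setting and Main Results

Let $V$ be the vertex set of an ontology graph, with $|V|=n$, and write $[k]=\{1,\dots,k\}$. A rating $r:V\to[k]$ and a probability measure $\mathcal D$ on $V$ are unknown. The learner receives
$$\mathcal T=((t_1,a_1),\dots,(t_M,a_M)),\qquad a_i=r(t_i),$$
where the $t_i$ are drawn independently from $\mathcal D$, and returns $f_{\mathcal T}:V\to\mathbb R$. Let $n_a$ be the number of sample points of rate $a$, and put $\mathbf n=(n_1,\dots,n_k)$. An algorithm is *symmetric* if it ignores the order of the sample. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

**Definition 2.** For $\gamma>0$, the $\gamma$-ranking loss is
$$l_\gamma(f,v,v')=\min\Big\{1,\Big(1-\frac{f(v)-f(v')}{\gamma}\Big)_+\Big\}.$$
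Rescaling the scores reduces any margin to $1$, so we put $l=l_1$ and define
$$
er(f)=\sum_{v,v':\,r(v)>r(v')}\mathcal D(v)\mathcal D(v')\,l(f,v,v'). \tag{1}
$$

This is the population version of the empirical error in [1, (4)], with the higher rate placed first. The expected error displayed in [1, (1)] omits the class probabilities, which can only increase it. Our lower bounds therefore apply to that version too. Our upper bounds concern (1).

**Definition 3.** Two samples labeled by $r$ are *neighbors* if one arises from the other by replacing one point with a point of the same rate. An algorithm has *loss stability* $\alpha$ if, for every $r$ and all neighbors $\mathcal T,\mathcal T'$,
$$|l(f_{\mathcal T},v,v')-l(f_{\mathcal T'},v,v')|\le\alpha\qquad\text{whenever }r(v)\ne r(v').$$
It has *score stability* $\mu$ if $\|f_{\mathcal T}-f_{\mathcal T'}\|_\infty\le\mu$ for all neighbors. A randomized algorithm must satisfy the relevant inequality for every value of its random seed.

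These are the notions of [1, Definitions 6 and 7], with one bound for all rates and counts. Score stability $\alpha/2$ implies loss stability $\alpha$. Accordingly, let
$$\mathcal E_{\rm loss}(\alpha)=\inf\ \sup_{r,\mathcal D}\ \mathbf E\,er(f_{\mathcal T}),$$
where the infimum is over possibly randomized algorithms with loss stability $\alpha$. Define $\mathcal E_{\rm score}(\alpha)$ in the same way for score stability $\alpha/2$.

Our main result is proved at the end of Section 5.

**Theorem 4.** *Let $3\le k\le n/2$, $M\ge1$, $0<\alpha\le1/4$, and $u=n/(\alpha M)$. Then*
$$
\mathcal E_{\rm score}(\alpha)\asymp\min\{1,ku,u^{1/2}\},\qquad
\mathcal E_{\rm loss}(\alpha)\asymp\min\{1,ku,u^{2/3}\}. \tag{2}
$$
*Both orders are attained by deterministic symmetric algorithms.*

For $u<1$, the two orders agree when $k\le u^{-1/3}$. Their ratio reaches $u^{-1/6}$ when $k\ge u^{-1/2}$.

The theorem applies in particular to kernel regularization. By [1, Theorem 14], a convex $\sigma$-admissible loss, a fixed kernel with $K(v,v)\le\kappa^2$, and a parameter $\lambda$ give score stability $4\sigma\kappa^2/(\lambda M)$. Whenever this is at most $\alpha/2$, the first lower bound in (2) holds, whichever kernel was chosen.

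A valid error bound that contains the stability as an additive term is at least as large as both the stability and the error. The next result shows what this entails after the best choice of $\alpha$.

**Corollary 5.** *If $3\le k\le n/2$ and $n\le M$, then*
$$\inf_{0<\alpha\le1/4}\{\alpha+\mathcal E_{\rm loss}(\alpha)\}\asymp\min\{(kn/M)^{1/2},(n/M)^{2/5}\}.$$
*For $\mathcal E_{\rm score}$, the exponent $2/5$ is replaced by $1/3$.*

The graph enters through prior knowledge of the rating. Suppose that a tree is partitioned into $n$ given subtrees, and we know only that the rate is constant on each. Then Theorem 4 holds with this $n$: contract the subtrees for the upper bound, and keep one vertex of each for the lower bound. More general knowledge is covered by the following result.

**Theorem 6.** *Let $k\ge3$ and $0<\alpha\le1/4$, and suppose that $r$ belongs to a known family $\mathcal R$. Then the upper bounds in (2) hold with $u=\ln(k|\mathcal R|)/(\alpha M)$, provided that the loss-stable algorithm may be randomized.*

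For instance, if the rate changes across at most $L$ edges of a tree on $n$ vertices, then $|\mathcal R|\le n^Lk^{L+1}$.

## 3. Stability Analysis

This section constructs score functions whose losses vary slowly, although the scores themselves may vary quickly.

Fix $b\in(0,1]$ and a finite family of functions $x_h:V\to[0,1]$, $h\in\mathcal H$. For $g\in[0,1]^{\mathcal H}$, put $B_g=\{g_h:h\in\mathcal H\}$ and
$$
z_g(v)=\max_h\min\{x_h(v),g_h\},\qquad
\omega_g(t)=b\,e^{-\operatorname{dist}(t,B_g)/b},\qquad
f_g(v)=\int_0^{z_g(v)}\frac{2\,dt}{\omega_g(t)}. \tag{3}
$$
We think of $z_g(v)$ as a position and of $2/\omega_g$ as a stretching of the line. Positions move only together with points of $B_g$, and the stretching is smallest at those points.

**Lemma 7.** *If $\|g-g'\|_\infty\le\delta$, then for all $v,v'\in V$,*
$$|l(f_g,v,v')-l(f_{g'},v,v')|\le5(e^{\delta/b}-1).$$

*Proof.* Put $\zeta=e^{\delta/b}-1$ and $\tilde f(v)=\int_0^{z_{g'}(v)}2\,dt/\omega_g(t)$.

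Suppose that $z_g(v)<z_{g'}(v)$, and let $h$ attain the maximum defining $z_{g'}(v)$. Since $x_h(v)>z_g(v)\ge\min\{x_h(v),g_h\}$, we have
$$g_h\le z_g(v)<z_{g'}(v)\le g'_h.$$
The opposite case is symmetric. So whenever the two positions differ, both lie between $g_h$ and $g'_h$ for some $h$. As $\operatorname{dist}(t,B_g)\le|t-g_h|$,
$$|f_g(v)-\tilde f(v)|\le\int_0^\delta\frac2b\,e^{t/b}\,dt=2\zeta .$$
Thus replacing $f_g$ by $\tilde f$ changes any loss by at most $4\zeta$.

Next, $|\operatorname{dist}(t,B_g)-\operatorname{dist}(t,B_{g'})|\le\delta$ for every $t$. Hence $f_{g'}(v)-f_{g'}(v')$ equals $\tilde f(v)-\tilde f(v')$ times a factor in $[e^{-\delta/b},e^{\delta/b}]$. If these differences are nonpositive, both losses are $1$. Otherwise the losses differ by at most $\zeta$, because
$$\min\{(1+\zeta)t,1\}-\min\{t,1\}\le\zeta\qquad(t\ge0).$$
Adding the two estimates proves the lemma. $\square$

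## 4. Lower Bounds for Stable $k$-Partite Ranking Algorithms

Assume the hypotheses of Theorem 4. Write $V=\{c_1,\dots,c_k,v_1,\dots,v_d\}$, so that $d=n-k\ge n/2$. Put $m=k-2\ge k/3$, and call $c_2,\dots,c_{k-1}$ the *middle vertices*.

For signs $s\in\{+,-\}^d$ and masses $\theta\in[0,1/(8d)]^d$, define an instance as follows.

- The vertex $c_a$ has rate $a$. The vertex $v_j$ has rate $k$ if $s_j=+$, and rate $1$ otherwise.
- Each middle vertex has mass $1/(2m)$, and $v_j$ has mass $\theta_j$.
- The masses of $c_1$ and $c_k$ are chosen so that rates $1$ and $k$ each have total mass $1/4$.

In particular, $\mathcal D(c_1),\mathcal D(c_k)\ge1/8$. For an integer $W\ge1$, let
$$
\phi^+_{j,W}(f)=\frac1m\sum_{a=2}^{k-1}l_W(f,v_j,c_a),\qquad
\phi^-_{j,W}(f)=\frac1m\sum_{a=2}^{k-1}l_W(f,c_a,v_j),
$$
$$
Q(f)=\frac1{4m^2}\sum_{1<a<a'<k}l(f,c_{a'},c_a).
$$
For every $f$ and every instance,
$$
er(f)\ge Q(f),\qquad er(f)\ge\frac12\sum_j\theta_j\phi^{s_j}_{j,1}(f),\qquad \phi^+_{j,W}(f)+\phi^-_{j,W}(f)\ge1. \tag{4}
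$$
The last inequality holds because one of the two orientations of any pair has loss $1$.

The next lemma says that $v_j$ can pass many middle vertices in one step only if they are crowded together, and that crowding causes error.

**Lemma 8.** *The following statements hold for either sign.*

(i) *If the losses of $f$ and $f'$ differ by at most $\alpha\le1/4$ on all pairs of different rates, then*
$$|\phi^\pm_{j,1}(f)-\phi^\pm_{j,1}(f')|\le\alpha\big(4/m+16\sqrt{Q(f)}\big).$$

(ii) *For every $f$,*
$$\phi^\pm_{j,W}(f)\le\phi^\pm_{j,1}(f)+2W/m+\sqrt{32WQ(f)}.$$

*Proof.* Suppose that $N$ middle vertices have scores in an interval of length $W$. Divide it into $2W$ intervals of length $1/2$. By the Cauchy–Schwarz inequality, at least
$$N(N-2W)/(4W) \tag{5}$$
pairs lie in a common subinterval. Each such pair has loss at least $1/2$.

For (i), let $N$ and $N'$ count the terms of $\phi^\pm_{j,1}$ whose loss lies in $(0,1)$ under $f$ and under $f'$, respectively. A term counted by neither does not change, since $\alpha<1$. The left side of (i) is therefore at most $\alpha(N+N')/m$.

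The vertices counted by $N'$ have $f'$-scores in an interval of length $1$. By (5), at least $N'(N'-2)/4$ middle pairs have loss at least $1/2$ under $f'$, and hence at least $1/4$ under $f$. Thus $Q(f)\ge N'(N'-2)/(64m^2)$, which gives $N'\le2+8m\sqrt{Q(f)}$. The same bound holds for $N$, and (i) follows.

For (ii), the losses $l_W$ and $l$ differ only when the score difference lies in $(0,W)$. If this happens for $N$ terms, then (5) gives $Q(f)\ge N(N-2W)/(32Wm^2)$. Hence $N/m\le2W/m+\sqrt{32WQ(f)}$. $\square$

**Theorem 9.** *The lower bounds in (2) hold for all randomized algorithms with the respective stability, even if only the instances above are allowed.*

*Proof.* Let $\varepsilon$ be the supremum of $\mathbf E\,er(f_{\mathcal T})$ over these instances. In the loss-stable case, put
$$W=1,\qquad\Lambda=\alpha M(4/m+16\sqrt{8\varepsilon}).$$
In the score-stable case, put
$$W=\max\{1,\lfloor2^{-13}\min\{m,1/\varepsilon\}\rfloor\},\qquad\Lambda=\alpha M/W.$$
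In both cases, on every instance,
$$\mathbf E\,\phi^\pm_{j,W}(f_{\mathcal T})\le\mathbf E\,\phi^\pm_{j,1}(f_{\mathcal T})+1/8. \tag{6}$$
This is trivial for $W=1$. For $W>1$ it follows from Lemma 8(ii), Jensen's inequality, and $\mathbf E\,Q(f_{\mathcal T})\le\varepsilon$.

Fix $j$ and $s$, and write $\phi=\phi^{s_j}_{j,W}$. Let $c\in\{c_1,c_k\}$ have the same rate as $v_j$. Let $\mathcal T^{i,v}$ denote $\mathcal T$ with its $i$th point set to $(v,r(v))$. Increasing $\theta_j$ moves mass from $c$ to $v_j$, so differentiating the product measure gives
$$
\frac{\partial}{\partial\theta_j}\mathbf E\,\phi(f_{\mathcal T})=\sum_{i=1}^M\mathbf E\big[\phi(f_{\mathcal T^{i,v_j}})-\phi(f_{\mathcal T^{i,c}})\big]. \tag{7}
$$
The two samples in each bracket are neighbors. We claim that (7) is at most $\Lambda$ in absolute value.

Under score stability $\alpha/2$, each bracket has absolute value at most $\alpha/W$. Under loss stability, note that $\mathcal T^{i,c}$ has the law of $\mathcal T$ conditioned on $t_i=c$, an event of probability at least $1/8$. Hence $\mathbf E\,Q(f_{\mathcal T^{i,c}})\le8\varepsilon$, and the claim follows from Lemma 8(i) and Jensen's inequality.

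Let $\tau=\min\{1/(8d),1/(4\Lambda)\}$. Fix the signs other than $s_j$, and set all masses $\theta_{j'}$ with $j'\ne j$ equal to $\tau$. At $\theta_j=0$, the law of the sample does not depend on $s_j$. By (4), the two values of $\mathbf E\,\phi^{s_j}_{j,W}(f_{\mathcal T})$ then sum to at least $1$. Integrating (7) and using (6), we obtain at $\theta_j=\tau$
$$\sum_{s_j\in\{+,-\}}\mathbf E\,\phi^{s_j}_{j,1}(f_{\mathcal T})\ge1-2\tau\Lambda-\frac14\ge\frac14.$$
Averaging the second inequality of (4) over all sign vectors yields
$$\varepsilon\ge\frac{d\tau}{16}=\min\Big\{\frac1{128},\frac d{64\Lambda}\Big\}.$$

Suppose that $\varepsilon<1/128$. In the loss-stable case we get $\varepsilon(12/k+46\sqrt\varepsilon)\ge u/128$, so $\varepsilon\gtrsim\min\{ku,u^{2/3}\}$. In the score-stable case we get $\varepsilon\ge uW/128\gtrsim u\min\{k,1/\varepsilon\}$, so $\varepsilon\gtrsim\min\{ku,u^{1/2}\}$. $\square$

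## 5. Optimal Stable Ranking Algorithms

Section 5.1 reduces ranking to the estimation of positions in $[0,1]$. Section 5.2 gives a score-stable algorithm and a randomized loss-stable algorithm. Section 5.3 removes the randomness.

We treat two models together. *Model I* is that of Theorem 4, and *Model II* is that of Theorem 6, each with its own value of $u$. If $u\ge1$, the constant output $f=0$ attains all the claimed upper bounds. We therefore assume $u<1$.

### 5.1. Positions and Exponential Weights

Let $\widehat{\mathcal D}$ be the empirical measure of the sample. We begin with a standard estimate.

**Lemma 10.** *For a fixed nonempty family $\mathcal S$ of subsets of $V$,*
$$\mathbf E\max_{S\in\mathcal S}\{\mathcal D(S)-2\widehat{\mathcal D}(S)\}\le2\ln|\mathcal S|/M.$$

*Proof.* With $q=\mathcal D(S)$, we have
$$\mathbf E\,e^{M(q/2-\widehat{\mathcal D}(S))}=\big[e^{q/2}(1-(1-e^{-1})q)\big]^M\le1.$$
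Sum over $S$ and apply Jensen's inequality. $\square$

Let $p$ and $\hat p$ be the true and empirical distributions of the rate. There are at most $k^2$ intervals $I\subseteq[k]$, including the empty one. Lemma 10 gives a function $\Delta\ge0$ of the sample such that
$$p(I)\le2\hat p(I)+\Delta\quad\text{for all intervals }I,\qquad\mathbf E\Delta\le4\ln k/M\le u. \tag{8}$$

Let $J\subseteq[k]$ be a nonempty set determined by $\mathbf n$. We take $J=[k]$ except in Section 5.3. Let $\nu$ be the average of $\hat p$ and the uniform distribution on $J$. The target position of rate $a$ is
$$y(a)=\nu(\{1,\dots,a-1\})+\nu(a)/2\in[0,1].$$
For $a<a'$ we have $y(a')-y(a)\ge\nu([a,a'])/2$. Hence
$$y(a')-y(a)\ge\frac{\hat p([a,a'])}4,\qquad\text{and}\qquad y(a')-y(a)\ge\frac1{2|J|}\quad\text{if }a,a'\in J. \tag{9}$$
By (8) and (9), for every $a$ and every $t\ge0$,
$$p\{a'>a:\ |y(a')-y(a)|\le t\}\le8t+\Delta. \tag{10}$$
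The same bound holds with $a'<a$.

For $z:V\to[0,1]$, put $\eta(z)=\sum_v\mathcal D(v)|z(v)-y(r(v))|$.

**Lemma 11.** *Let $\omega:[0,1]\to(0,\infty)$ be $1$-Lipschitz, and let $f(v)=\int_0^{z(v)}2\,dt/\omega(t)$. Then*
$$er(f)\le P_\omega+96\,\eta(z)+2\Delta,\qquad\text{where}\quad P_\omega=\sum_{\substack{a<a'\\ y(a')-y(a)\le2\omega(y(a))}}p(a)p(a').$$

*Proof.* Take $r(v)>r(v')$. Put $G=y(r(v))-y(r(v'))$ and $\rho(\cdot)=|z(\cdot)-y(r(\cdot))|$.

Within distance $\omega(z(v'))$ of $z(v')$, the function $\omega$ is at most $2\omega(z(v'))$. Consequently $z(v)-z(v')\ge\omega(z(v'))$ implies $f(v)-f(v')\ge1$. A positive loss therefore requires
$$G<\omega(z(v'))+\rho(v)+\rho(v')\le\omega(y(r(v')))+\rho(v)+2\rho(v').$$
So $G\le2\omega(y(r(v')))$, or $G\le6\rho(v)$, or $G\le6\rho(v')$. Pairs of the first kind have total mass $P_\omega$. By (10), each of the other two kinds has mass at most $48\eta(z)+\Delta$. $\square$

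We now choose candidate position functions $x_h$ and penalties $S_h$.

- In Model I, let $\mathcal H=\{0,1/M,\dots,1\}^V$, $x_h=h$, and $S_h=\sum_i|h(t_i)-y(a_i)|$.
- In Model II, let $\mathcal H=\mathcal R$, $x_h=y\circ h$, and $S_h=|\{i:h(t_i)\ne a_i\}|$.

Neighbors have the same $\mathbf n$, so they have the same $y$ and $x_h$. Their penalties $S_h$ differ by at most $1$. For a parameter $b\in(0,1]$, put
$$\beta=\frac{\alpha b}{12},\qquad w_h=\frac{e^{-\beta S_h}}{\sum_{h'}e^{-\beta S_{h'}}}.$$

**Lemma 12.** *In both models, $\mathbf E\sum_hw_h\eta(x_h)\le48u/b$.*

*Proof.* In Model I, let $N_v$ be the number of occurrences of $v$ in the sample. Under $w$, the coordinate $h(v)$ has weights proportional to $\exp(-\beta N_v|h(v)-y(r(v))|)$.

Suppose that $N_v\ge1$, and condition on the side of $y(r(v))$ on which $h(v)$ lies. The distance $|h(v)-y(r(v))|$ is then an offset of at most $1/M$, plus $1/M$ times a geometric variable on $\{0,1,\dots\}$ truncated from above. That variable has ratio $e^{-\beta N_v/M}$, so the mean distance is at most
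$$\frac1M+\frac1{\beta N_v}\le\frac4{\beta(N_v+1)}.$$
The last expression is also a bound when $N_v=0$. Since $N_v$ is binomial, $\mathcal D(v)\,\mathbf E[1/(N_v+1)]\le1/M$. Summing over $v$ gives $4n/(\beta M)=48u/b$.

In Model II, $S_r=0$, so $w_h\le e^{-\beta S_h}$. Therefore
$$\beta\sum_hw_hS_h\le\sum_hw_h\ln(1/w_h)\le\ln|\mathcal R|.$$
Also $\eta(x_h)\le\mathcal D(h\ne r)$ and $\widehat{\mathcal D}(h\ne r)=S_h/M$. By Lemma 10, the required expectation is at most $2\ln|\mathcal R|/(\beta M)+2\ln|\mathcal R|/M\le48u/b$. $\square$

### 5.2. Averaging and Moving Compression

The *averaging algorithm* returns $f=2z/b$, where $z=\sum_hw_hx_h$. This is the function of Lemma 11 with $\omega\equiv b$.

**Theorem 13.** *The averaging algorithm has score stability $\alpha/2$ for every $J$ and $b$. With $J=[k]$ and a suitable $b$, it satisfies $\mathbf E\,er(f)\lesssim\min\{ku,u^{1/2}\}$.*

*Proof.* The weights for two neighbors satisfy $w'_h\ge e^{-2\beta}w_h$, so their total variation distance is at most $2\beta$. Each score thus changes by at most $4\beta/b=\alpha/3$.

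Since $\eta$ is convex, Lemmas 11 and 12 and (8) give $\mathbf E\,er(f)\lesssim\mathbf EP_\omega+u/b$. By (10), $P_\omega\le16b+\Delta$, so the choice $b=u^{1/2}$ gives error $O(u^{1/2})$. By (9),
$$P_\omega\le p([k]\setminus J)\qquad\text{if }b\le1/(5|J|). \tag{11}$$
So the choice $J=[k]$, $b=1/(5k)$ gives error $O(ku)$. $\square$

The *compression algorithm* takes $J=[k]$ and $b=u^{1/3}$. Its seed is a family $\xi=(\xi_h)_{h\in\mathcal H}$ of independent exponential variables of mean $1$. It computes
$$Z_h=\beta S_h+\ln\xi_h,\qquad g_h=\big(1-Z_h+\min_{h'}Z_{h'}\big)_+,$$
and returns the function $f_g$ of (3).

**Theorem 14.** *The compression algorithm has loss stability $\alpha$ for every seed, and $\mathbf E\,er(f_g)\lesssim u^{2/3}$.*

*Proof.* Between neighbors, each $g_h$ changes by at most $2\beta=\alpha b/6$. By Lemma 7, each loss changes by at most $5(e^{\alpha/6}-1)\le\alpha$.

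Call $h$ *active* if $g_h>0$, that is, if $\xi_h/w_h<e\min_{h'\ne h}\xi_{h'}/w_{h'}$. Given the sample, the two sides are independent exponential variables with parameters $w_h$ and $(1-w_h)/e$. Thus
$$\mathbf P(h\text{ is active}\mid\mathcal T)=\frac{w_h}{w_h+(1-w_h)/e}\le e\,w_h. \tag{12}$$
All inactive candidates have $g_h=0$, so $\mathbf E[\,|B_g|\mid\mathcal T]\le1+e$.

A minimizer $h^*$ of $Z_h$ has $g_{h^*}=1$. Hence
$$x_{h^*}(v)\le z_g(v)\le\max_{h\text{ active}}x_h(v).$$
It follows that $\eta(z_g)\le\sum_{h\text{ active}}\eta(x_h)$. By (12) and Lemma 12, $\mathbf E\,\eta(z_g)\lesssim u/b$.

The function $\omega=\omega_g$ is $1$-Lipschitz and at most $b$, and it remains to bound $P_\omega$. Call a rate $a$ *light* if $\hat p(a)\le8b$. By (9), only light rates occur in $P_\omega$. By (10),
$$P_\omega\le\Delta+16\sum_{a\text{ light}}p(a)\,\omega(y(a))\le\Delta+16b\sum_{t\in B_g}\ \sum_{a\text{ light}}p(a)\,e^{-|y(a)-t|/b}.$$

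Consider the light rates whose positions lie in a given interval of length $b$. They are contained in an interval of rates of $\hat p$-mass at most $8b$. This holds by definition if there is only one of them, and by (9) if there are several. By (8), their $p$-mass is at most $16b+\Delta$.

Divide the line on each side of $t$ into intervals of length $b$. Since $2\sum_{i\ge0}e^{-i}\le4$, we obtain
$$P_\omega\le\Delta+64\,|B_g|\,b\,(16b+\Delta).$$
Taking the expectation over the seed and then over the sample gives $\mathbf EP_\omega\lesssim b^2+u$. Lemma 11 now yields $\mathbf E\,er(f_g)\lesssim b^2+u/b=2u^{2/3}$. $\square$

**Remark 15.** In Model I with $J=[k]$, replacing a sample point by an arbitrary labeled point changes $y$ by at most $1/(2M)$. It leaves $x_h$ unchanged and changes $S_h$ by at most $3/2$. Running either algorithm with $2\alpha/3$ in place of $\alpha$ therefore gives the stated stability under arbitrary replacements. Hence, for randomized algorithms, (2) also holds under this stronger requirement.

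### 5.3. Deterministic Algorithms

The count vector $\mathbf n$ is random, but it is the same for neighbors. We use it to select the seed. When it carries too little randomness, almost all of the sample lies in a bounded number of rates, and averaging suffices.

**Theorem 16.** *In Model I, there is a deterministic symmetric algorithm with loss stability $\alpha$ and $\sup_{r,\mathcal D}\mathbf E\,er(f_{\mathcal T})\lesssim u^{2/3}$.*

*Proof.* Since $u<1$, we have $M>4n\ge24$. Call $\mathbf n$ *rare* if its multinomial probability is at most $M^{-4}$ under every distribution on $[k]$. The algorithm has two cases.

- If $\mathbf n$ is rare, run the compression algorithm with a fixed seed $\xi^{\mathbf n}$, to be chosen below.
- Otherwise, run the averaging algorithm with $b=1/200$. Take $J$ to be the $\min\{k,40\}$ most frequent rates, breaking ties by index.

This algorithm is symmetric. Neighbors use the same case, parameters, and seed, so it has loss stability $\alpha$.

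Suppose first that $\mathbf n$ is not rare. Its probability is maximized by the distribution $\mathbf n/M$, and Stirling's inequalities give
$$M^{-4}<\frac{M!}{M^M}\prod_{n_a>0}\frac{n_a^{n_a}}{n_a!}\le e\sqrt M\prod_{n_a>0}(6n_a)^{-1/2}.$$
Thus $\prod_{n_a>0}6n_a\le M^{10}$. At most $6\ln M$ counts are therefore positive, and at most $40$ are as large as $M^{1/4}$. The set $[k]\setminus J$ is a union of at most $41$ disjoint intervals, so (8) gives
$$p([k]\setminus J)\le12M^{-3/4}\ln M+41\Delta.$$
By (11) and Lemmas 11 and 12, these samples contribute $O(M^{-3/4}\ln M+u)$ to the expected error. This is $O(u^{2/3})$, because $u\ge1/M$.

For the rare count vectors, choose the seeds $\xi^{\mathbf n}$ independently at random. For fixed $(r,\mathcal D)$, their contribution to the expected error is
$$X=\sum_{\mathbf n\text{ rare}}\mathbf P(\mathbf n)\,\mathbf E_{\mathcal T}[er(f_{\mathcal T})\mid\mathbf n].$$
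As a function of the seeds, this is a sum of independent variables with ranges in $[0,\mathbf P(\mathbf n)]$. Its mean is $O(u^{2/3})$ by Theorem 14, and $\sum_{\mathbf n\text{ rare}}\mathbf P(\mathbf n)^2\le M^{-4}$. Hoeffding's inequality [21] gives
$$\mathbf P\{X>\mathbf EX+1/M\}\le\exp(-2M^{-2}/M^{-4})=e^{-2M^2}.$$

There are at most $k^n(M^3+1)^n\le M^M<e^{2M^2}$ pairs $(r,\mathcal D)$ in which all masses are multiples of $M^{-3}$. Hence one choice of seeds gives expected error $O(u^{2/3})$ for all these pairs. Fix that choice.

Every distribution is within total variation distance $n/M^3\le M^{-2}$ of one with such masses. For fixed $r$, the expected error is the mean of a $[0,1]$-valued function of $M+2$ independent draws. The approximation therefore changes it by at most $(M+2)/M^2\lesssim u^{2/3}$. $\square$

We can now prove the results of Section 2.

*Proof of Theorems 4 and 6.* The lower bounds are Theorem 9. The averaging algorithm is deterministic and symmetric. By Theorem 13, it gives the score-stable upper bound and the loss-stable bound $O(ku)$. The loss-stable bound $O(u^{2/3})$ is Theorem 16 in Model I and Theorem 14 in Model II. $\square$

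*Proof of Corollary 5.* For $x>0$ and $0<q\le1$, we have $\alpha+(x/\alpha)^q\ge x^{q/(q+1)}$. The two sides have the same order at $\alpha=x^{q/(q+1)}/4$. Apply this to (2) with $(x,q)=(kn/M,1)$ and with $(n/M,2/3)$ or $(n/M,1/2)$. Since $n\le M$, the smaller of the two resulting choices of $\alpha$ is at most $1/4$. $\square$

## 6. Conclusion

For noiseless $k$-partite ranking with the bounded margin loss and $3\le k\le n/2$, we have found the optimal expected error under both stability notions used in [1]. With many rates, every method analyzed through score stability, including kernel regularization, is limited to the exponent $1/2$ in $n/(\alpha M)$. Working directly with loss stability raises the exponent to $2/3$, and no algorithm does better.

We have not treated noisy rates or efficient implementation. Our removal of randomness also relies on replacements that preserve the rate. For deterministic algorithms under arbitrary replacements, our results place the optimal exponent between $1/2$ and $2/3$ but do not determine it.

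## References

[1] W. Gao and T. Xu, "Stability analysis of learning algorithms for ontology similarity computation," *Abstract and Applied Analysis*, vol. 2013, Article ID 174802, 2013.

[2] S. Rajaram and S. Agarwal, "Generalization bounds for k-partite ranking," in *Proceedings of the NIPS Workshop on Learning to Rank*, 2005.

[3] S. Agarwal and P. Niyogi, "Stability and generalization of bipartite ranking algorithms," in *Proceedings of the Conference on Learning Theory*, pp. 32–47, 2005.

[4] S. Agarwal and P. Niyogi, "Generalization bounds for ranking algorithms via algorithmic stability," *Journal of Machine Learning Research*, vol. 10, pp. 441–474, 2009.

[5] O. Bousquet and A. Elisseeff, "Stability and generalization," *Journal of Machine Learning Research*, vol. 2, pp. 499–526, 2002.

[6] V. Feldman and J. Vondrák, "High probability generalization bounds for uniformly stable algorithms with nearly optimal rate," in *Proceedings of the Conference on Learning Theory*, 2019.

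[7] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy, "Sharper bounds for uniformly stable algorithms," in *Proceedings of the Conference on Learning Theory*, 2020.

[8] T. Nguyen-Cung and B. T. Nguyen, "Algorithmic stability I: concentration in Hilbert space," arXiv:2611.39677, 2026.

[9] P. Dewasurendra, "The sharp tail of uniform stability," arXiv:2608.24098, 2026.

[10] Y. Lei, A. Ledent, and M. Kloft, "Sharper generalization bounds for pairwise learning," in *Advances in Neural Information Processing Systems*, 2020.

[11] Y. Dagan and V. Feldman, "PAC learning with stable and private predictions," in *Proceedings of the Conference on Learning Theory*, 2020.

[12] C. Dwork and V. Feldman, "Privacy-preserving prediction," in *Proceedings of the Conference on Learning Theory*, 2018.

[13] A. Chakraborty, Y. Luo, and R. F. Barber, "Stability and accuracy trade-offs in statistical estimation," arXiv:2601.11701, 2026.

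[14] W. Shen, Z. Yang, Y. Ying, and X. Yuan, "Stability and optimization error of stochastic gradient descent for pairwise learning," arXiv:1904.11316, 2019.

[15] R. Liang, J. A. Soloff, R. F. Barber, and R. Willett, "Assumption-free stability for ranking problems," arXiv:2506.02257, 2025.

[16] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proceedings of the IEEE Symposium on Foundations of Computer Science*, 2007.

[17] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" *SIAM Journal on Computing*, vol. 40, no. 3, pp. 793–826, 2011.

[18] N. Buchbinder, J. Naor, and R. Schwartz, "Simplex partitioning via exponential clocks and the multiway cut problem," in *Proceedings of the ACM Symposium on Theory of Computing*, 2013.

[19] G. L. Miller, R. Peng, and S. C. Xu, "Parallel graph decompositions using random shifts," in *Proceedings of the ACM Symposium on Parallelism in Algorithms and Architectures*, 2013.

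[20] I. Newman, "Private vs. common random bits in communication complexity," *Information Processing Letters*, vol. 39, no. 2, pp. 67–71, 1991.

[21] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.
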